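\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}\,}

\begin{document}
\title{\bfseries When Neutral Noise on Two Agents Eliminates Disagreement in Finite Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Chen and Yu showed that weak noise on one agent merges the clusters of a divisive Hegselmann--Krause system on the real line. The expected merging time is finite for oriented noise and infinite for neutral, that is zero-mean, noise. We show that orientation can be dropped when two agents receive noise, and we find the limits of this improvement. Consider neutral noise on two agents of the lowest cluster, i.i.d.\ in time, with a fixed strength $\delta$ below the confidence threshold $\epsilon$. For large populations, one such noise gives a finite expected merging time from all divisive states whose lowest cluster holds at least a fraction $\alpha$ of the agents if
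\[
\max\Big\{\frac12,\frac{2(1-\alpha)}{2-\alpha}\Big\}<\frac{\delta}{\epsilon}<\alpha,
\]
and none does if either inequality is strictly reversed. The critical fraction is therefore $2-\sqrt2$. For $n$ agents with initial spread $L$ the expected time is $O(n^2L/\epsilon)$, which is the best possible worst-case order in this class. We also give a pulsed neutral noise, slightly stronger than $\epsilon$, that works whenever the lowest cluster has at least three agents.
\end{abstract}

\textbf{Keywords}: Disagreement elimination, integrable stopping time, neutral noise, Hegselmann--Krause model, opinion dynamics

\section{Introduction}

In the Hegselmann--Krause (HK) model \cite{HK}, every agent repeatedly moves to the average of the opinions within distance $\epsilon$ of its own. The system freezes in finite time, often in several clusters \cite{BHT}. A natural control problem is to merge these clusters by acting on very few agents and without observing the opinions.

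Random noise can do this. On a bounded interval, noise of strength at most $\epsilon/2$ on all agents leads to quasi-consensus \cite{SCH}, and any nonempty set of noisy agents suffices \cite{SCYC}. The result for noise on all agents extends to the real line \cite{SGCC}. There, however, the waiting time becomes the difficulty. The closest work to ours is that of Su, Chen and Yu \cite{SCY}, who add noise uniform on $[-\delta_1,\delta_2]$, with $\delta_1\le\delta_2\le\epsilon/2n$, to one agent of the lowest cluster. Let $T$ be the first time at which all opinions lie within $\epsilon$ of each other. Their Theorem 5.1 gives $\E T=\infty$ when $\delta_1=\delta_2$. When $\delta_1<\delta_2$ it gives a finite bound, at best of order $n^2L/\epsilon$, where $L$ is the initial spread. They conclude that their scheme needs oriented noise for $T$ to be integrable. More recently, Su, Jiang, Yu and Chen \cite{SJYC} found that the synchronization time of their noisy HK model is integrable in bounded spaces and not integrable in unbounded ones.

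These results suggest that neutral noise on the line can only make a cluster perform a driftless random walk. We show that this is false as soon as two agents receive noise. If the two agents lose sight of each other while both still see their cluster, averaging no longer preserves the sum of the opinions. For a skewed noise of mean zero the discrepancies accumulate, and the cluster travels at a speed of order $\epsilon/n^2$.

The jumps that drive the cluster also endanger it when it meets the next one. A long forward jump can carry a noisy agent over to the other cluster, and a long backward jump can strand it when the clusters merge. We determine both limits for large $n$. For noise that is i.i.d.\ in time and has a fixed strength below $\epsilon$, they leave room for the drift when the driven cluster holds more than a fraction $2-\sqrt2\approx0.586$ of the agents, and no room when it holds less. Our noise is much stronger than that of \cite{SCY}, and we show that this is unavoidable.

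Obtaining directed motion from unbiased fluctuations is the ratchet effect of statistical physics \cite{Reimann}. It is also well known that HK averaging need not preserve the mean. Drifting opinion clusters have been produced before by asymmetric confidence \cite{HK}, biased interaction \cite{CBWS} and media influence \cite{ZP}. Our impossibility proof treats noise sequences of positive probability as controls, an idea from \cite{Chen} that is also used in \cite{SCYC}. To our knowledge, integrable merging on the line under neutral noise, and the threshold for it, are new.

Section~\ref{sec:form} sets up the model and states the threshold. Section~\ref{sec:upper} constructs the noise, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:pulse} treats pulsed noise, and Section~\ref{sec:concl} concludes. Three lemmas are proved in the Appendix.

\section{Preliminaries and Formulation}\label{sec:form}

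We rescale so that $\epsilon=1$. Let $\V=\{1,\dots,n\}$. Agent $i$ \emph{sees} agent $j$ at time $t$ if $|x_i(t)-x_j(t)|\le1$. This defines the neighbor graph, and a set of agents is \emph{complete} if all its members see each other. Let $\tilde x_i(t)$ be the mean opinion of the agents that $i$ sees, itself included. The dynamics on the real line is
\begin{equation}\label{model}
x_i(t+1)=\tilde x_i(t)+\xi_i(t+1).
\end{equation}
Only the \emph{targeted} agents receive noise. The others are \emph{quiet} and have $\xi_i\equiv0$. Quiet agents that see the same agents at some time share one opinion at all later times.

As in \cite{SCY}, the initial state is \emph{divisive}: $\V$ is partitioned into $N_c\ge2$ clusters $\V_1,\dots,\V_{N_c}$, with
\[
x_i(0)=x_g^*\quad(i\in\V_g),\qquad x_{g+1}^*-x_g^*>1 .
\]
If $N_c=2$ we speak of a \emph{two-camp} state. Put $L=x_{N_c}^*-x_1^*$, and note that $N_c<2L$. The stopping time of \cite[Theorem 5.1]{SCY} is
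\[
T=\inf\{t:d_\V(t)\le1\},\qquad d_\V(t)=\max_{i,j}|x_i(t)-x_j(t)| .
\]
If the noise is switched off at $T$, exact consensus follows at $T+1$.

Let $\F_t$ be the history up to time $t$. The noise is \emph{neutral} if $\E[\xi_i(t+1)\mid\F_t]=0$ for all $i,t$. Its \emph{strength} is the least $\delta$ such that a.s.\ $|\xi_i(t)|\le\delta$ for all $i,t$. A \emph{pair noise} targets two agents $1,2\in\V_1$, and the vectors $\xi(t)=(\xi_1(t),\xi_2(t))$, $t\ge1$, are i.i.d.\ copies of a vector $\xi$ with mean zero. The two coordinates of $\xi$ may be dependent.

\begin{defn}
A point $(\alpha,\delta)\in(0,1)^2$ is \emph{feasible} if, for every sufficiently large $n$, there is a pair noise of strength $\delta$ such that $\E T<\infty$ for all divisive states with $|\V_1|\ge\alpha n$.
\end{defn}

The law of the noise may depend on $n$ and $\alpha$, but not on the initial state. Throughout the paper,
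\begin{equation}\label{rho}
\beta=1-\alpha,\qquad \rho=\frac{\alpha}{2-\alpha},\qquad\text{so that}\qquad \rho+\beta(1+\rho)=1 .
\end{equation}

\begin{thm}\label{main}
Let $(\alpha,\delta)\in(0,1)^2$.
\begin{enumerate}
\item[(i)] If $\max\{1/2,1-\rho\}<\delta<\alpha$, then $(\alpha,\delta)$ is feasible.
\item[(ii)] If $\delta\le1/2$, or $\delta<1-\rho$, or $\delta>\alpha$, then $(\alpha,\delta)$ is not feasible.
\end{enumerate}
In particular, some $\delta\in(0,1)$ is feasible if $\alpha>2-\sqrt2$, and none is if $\alpha<2-\sqrt2$.
\end{thm}

The proof is completed at the end of Section~\ref{sec:lower}. We will use the following estimate repeatedly.

\begin{lem}\label{quiet}
Suppose two agents are targeted and agent $i$ sees $q\ge1$ quiet agents. Then $\tilde x_i$ is within $4/q$ of the mean opinion of these quiet agents.
\end{lem}
\begin{proof}
Agent $i$ sees at most two further opinions, each within distance $2$ of that mean.
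\end{proof}

\section{Integrable stopping time under neutral noise}\label{sec:upper}

For $u\in\mathbb R^2$ define
\[
\psi(u)=-(u_1+u_2)\,I_{\{|u_1-u_2|>1\}},
\]
and for a pair noise put $\gamma=\E\psi(\xi)$. This number takes over the role that the mean of the noise plays in \cite{SCY}.

\begin{thm}\label{upper}
Let $\alpha\in(0,1)$, $0<\ell<\alpha$ and $0<r<\rho$. Fix a pair noise with
\[
\xi\in[-\ell,r]^2,\qquad P\{|\xi_1-\xi_2|=1\}=0,\qquad\gamma>0 .
\]
Then, as $n\to\infty$, uniformly over divisive states with $|\V_1|\ge\alpha n$,
\begin{equation}\label{ub}
\E T\le(1+o(1))\frac{n^2L}{\gamma}.
\end{equation}
The same bound holds for the expectation of a stopping time after which all quiet agents share one opinion and $d_\V(t)\le\ell+r+32/n$ forever. For two-camp states with $|\V_1|\ge\alpha n$, also
\begin{equation}\label{lb}
\E T\ge(1-o(1))\frac{|\V_1|^2(L-2)}{\gamma}.
\end{equation}
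\end{thm}

By \eqref{lb}, the constant in \eqref{ub} cannot be lowered. If the noise stays on, the system reaches $\phi$-consensus in the sense of \cite{SCY} with $\phi=\ell+r+32/n$. This $\phi$ exceeds $1$, since the two targeted agents keep losing sight of each other. The hypotheses hold in the following cases.

\begin{exmp}[Independent noises]\label{ex1}
Let $r<\ell<\alpha$, $r<\rho$ and $\ell+r>1$. Let $\xi_1,\xi_2$ be independent, each equal to $r$ with probability $\ell/(\ell+r)$ and to $-\ell$ otherwise. The noise is neutral, has strength $\ell$, and $\gamma=2\ell r(\ell-r)/(\ell+r)^2>0$.
\end{exmp}

\begin{exmp}[Uniform noises]
Let $\alpha>2/3$, $1/2<\delta<\rho$ and $0<h<\delta-1/2$. Let $\pi$ exchange the intervals $[-\delta,-\delta+h]$ and $[\delta-2h,\delta-h]$ by translation and fix all other points. Take $\xi_1$ uniform on $[-\delta,\delta]$ and $\xi_2=\pi(\xi_1)$. Then $|\xi_1-\xi_2|$ equals $2\delta-2h>1$ on an event of probability $h/\delta$, and is zero otherwise. Given this event, $\xi_1+\xi_2$ has mean $-h$, so $\gamma=h^2/\delta$. Thus $T$ is integrable for large $n$, although each agent receives i.i.d.\ noise that is uniform on a symmetric interval.
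\end{exmp}

In the rest of this section $n$ is large in terms of $\alpha,\ell,r$ and the law of $\xi$. Since $\gamma>0$ forces $\ell+r>1$, and $\ell,r<\alpha$, we have $\alpha>1/2$. So $\V_1$ contains at least $n/2$ quiet agents, and for an agent that sees them the error in Lemma~\ref{quiet} is at most $\kappa=8/n$. By \eqref{rho} we can fix $\theta>0$ with
\begin{equation}\label{margin}
\ell+\beta\le1-2\theta,\qquad r+\beta(1+r)\le1-2\theta .
\end{equation}

Let $\U_g=\V_1\cup\dots\cup\V_g$, and set $\xi(0)=0$. We say that \emph{stage $g$ can start at time $s$} if
\begin{itemize}
\item the quiet agents of $\U_g$, called the \emph{core}, share an opinion $y(s)\le x_g^*$;
\item the agents outside $\U_g$ still hold their initial opinions;
\item $|x_i(s)-\xi_i(s)-y(s)|\le2\kappa$ for $i=1,2$.
\end{itemize}
Stage 1 can start at time $0$. For $t\ge s$ let $y(t)$ be the opinion of the core, and put
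\[
u_i(t)=x_i(t)-y(t),\qquad e_i(t)=\tilde x_i(t)-y(t+1)\qquad(i=1,2),
\]
so that $u(t+1)=e(t)+\xi(t+1)$. If $g<N_c$, let $z(t)$ be the opinion of $\V_{g+1}$, and put
\[
m=|\U_g|,\qquad D(t)=z(t)-y(t),\qquad\sigma=\inf\{t\ge s:D(t)\le1\}.
\]

The proof rests on two lemmas. The first says that no targeted agent is ever lost, whatever values the noise takes in $[-\ell,r]^2$.

\begin{lem}\label{safe}
Suppose stage $g<N_c$ can start at time $s$. For all finite $t\in[s,\sigma]$:
\begin{enumerate}
\item[(a)] $|u_i(t)|\le1-\theta$ for $i=1,2$;
\item[(b)] $y(t)<z(t)\le x_{g+1}^*$, and the agents outside $\U_{g+1}$ have not moved.
\end{enumerate}
If $\sigma<\infty$, then stage $g+1$ can start at time $\sigma+2$, with core opinion at least $y(\sigma)-2\kappa$.
\end{lem}

The second says that $\U_g$ drifts upward. Define
\[
c_m=\frac{m-2}{m(m-1)},\qquad W(t)=\sum_{i\in\U_g}x_i(t)+c_m\psi(u(t)).
\]
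By Lemma~\ref{safe}(a),
\begin{equation}\label{Wy}
|W(t)-my(t)|\le3\qquad(s\le t\le\sigma).
\end{equation}

\begin{lem}\label{drift}
Let $0<\gamma'<\gamma<\gamma''$, and let $n$ be large enough. On $\{s\le t<\sigma\}$,
\[
\E[W(t+1)-W(t)\mid\F_t]\ge c_m\gamma' .
\]
If no targeted agent sees $\V_{g+1}$ at time $t$, the left side is also at most $c_m\gamma''$.
\end{lem}

\noindent\emph{Proof of Theorem~\ref{upper}.}
Write $y_g,m_g,\sigma_g$ for the quantities of stage $g$, started at $s_1=0$ and $s_{g+1}=\sigma_g+2$. Suppose $g<N_c$ and $\E s_g<\infty$. A quiet opinion moves by at most $1$ per step, so $y_g(s_g)$ is integrable. Let $\sigma^N=\min\{\sigma_g,s_g+N\}$. Lemma~\ref{drift} and \eqref{Wy} give
\[
c_{m_g}\gamma'\,\E(\sigma^N-s_g)\le m_g\,\E[y_g(\sigma^N)-y_g(s_g)]+6 .
\]
Since $y_g(\sigma^N)\le x_{g+1}^*$, the right side is bounded above uniformly in $N$. Hence $\E\sigma_g<\infty$, and by induction this holds for every $g<N_c$. Dominated convergence now gives
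\begin{equation}\label{stage}
\E(\sigma_g-s_g)\le\frac{m_g}{c_{m_g}\gamma'}\Big(\E[y_g(\sigma_g)-y_g(s_g)]+\frac6{m_g}\Big).
\end{equation}
In particular the last factor is nonnegative, so we may replace $m_g/c_{m_g}$ by its upper bound $(1+O(1/n))n^2$. By Lemma~\ref{safe},
\[
\sum_{g<N_c}\big(y_g(\sigma_g)-y_g(s_g)\big)\le\sum_{g<N_c}\big(y_{g+1}(s_{g+1})+2\kappa-y_g(s_g)\big)\le L+2\kappa N_c .
\]
Summing \eqref{stage} and using $N_c<2L$, we obtain
\[
\E s_{N_c}\le(1+O(1/n))\,n^2L/\gamma' .
\]

From time $s_{N_c}$ on, the core contains all quiet agents. By induction and Lemma~\ref{quiet}, both targeted agents see it and $|e_i(t)|\le2\kappa$ forever. Thus $d_\V(t)\le\ell+r+4\kappa$, and $d_\V(t)\le1$ whenever $|\xi_1(t)-\xi_2(t)|\le1-4\kappa$. We have $P\{|\xi_1-\xi_2|<1\}>0$, since otherwise $\gamma=-\E(\xi_1+\xi_2)=0$. Therefore $\E T\le\E s_{N_c}+O(1)$. As $\gamma'<\gamma$ was arbitrary, \eqref{ub} follows.

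For a two-camp state, let $\tau$ be the first time at which an agent of $\V_1$ sees $\V_2$. Then $\tau\le\min\{\sigma_1,T\}$, and $y(\tau)\ge x_2^*-2+\theta$ by Lemma~\ref{safe}(a). Since $W(0)=mx_1^*$, \eqref{Wy} gives $W(\tau)-W(0)\ge m(L-2)$ for large $n$. The increments of $W$ are bounded and $\E\tau<\infty$. Optional stopping and Lemma~\ref{drift} give $c_m\gamma''\,\E\tau\ge m(L-2)$. As $c_m\le1/m$, this proves \eqref{lb}. \hfill$\Box$

\section{Lower bounds for neutral noise}\label{sec:lower}

We first show that a second agent, a strength above $1/2$ and a time of order $n^2L$ are all needed. Here the noise may depend on the past, and the targeted agents may belong to either camp.

\begin{thm}\label{time}
Consider a two-camp state with $L>4$, and neutral noise of strength $\delta<1$ on $k$ agents.
\begin{enumerate}
\item[(i)] If a.s.\ $|\xi_i(t)-\xi_j(t)|\le1$ for all $t$ and all $i,j$ in the same camp, then $\E T=\infty$. This applies if $\delta\le1/2$, or if each camp has at most one targeted agent.
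\item[(ii)] If $k\ge2$ and each camp has at least $m\ge3k/(1-\delta)$ agents, then
\[
\E T\ge\frac{(m-k)^2(L-4)}{k(k-1)} .
\]
\end{enumerate}
\end{thm}

Part (i) is the random walk obstruction of \cite{SCY} in martingale form. Part (ii) measures how far that obstruction can be overcome. For fixed $k$ and $\delta$, camps of size proportional to $n$ and $L\ge5$, it gives $\E T=\Omega(n^2L)$.

\begin{proof}
Let $\tau\le T$ be the first time at which an agent of $\V_1$ sees an agent of $\V_2$. Let $M(t)$ be the mean opinion of $\V_2$ minus that of $\V_1$. Then $M(0)=L$, and $M$ has bounded increments. Suppose $\E\tau<\infty$, since otherwise there is nothing to prove.

(i) Both camps are complete up to and including time $\tau$. So $M$ is a martingale up to $\tau$, and $M(\tau)\le3$. Optional stopping gives $L\le3$, a contradiction.

(ii) Up to time $\tau$, every agent is within $1$ of the quiet opinion of its camp. Indeed, if this holds at $t<\tau$, then all local means in the camp are within $k/(m-k)$ of that opinion. The distances at $t+1$ are then at most $\delta+2k/(m-k)\le1$. It follows that $M(\tau)\le3+2k/m<4$.

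At a time $t<\tau$, consider a camp with $m'$ agents, $k'$ of them targeted. Let $b_i$ be the number of its members that $i$ does not see. Only pairs of targeted agents can fail to see each other, so $b_i\le k$ and $\sum_ib_i\le k'(k'-1)$. Summing over unordered pairs of neighbors in the camp,
\[
\Big|\sum_i(\tilde x_i-x_i)\Big|
=\Big|\sum_{\{i,j\}}(x_j-x_i)\Big(\frac1{m'-b_i}-\frac1{m'-b_j}\Big)\Big|
\le\sum_{\{i,j\}}\frac{b_i+b_j}{(m-k)^2}
\le\frac{m'k'(k'-1)}{(m-k)^2}.
\]
Divide by $m'$ and add over the two camps. The conditional drift of $M$ is then at least $-k(k-1)/(m-k)^2$, and optional stopping gives the bound.
\end{proof}

The next theorem shows that the limits $\rho$ and $\alpha$ in Theorem~\ref{upper} come from the dynamics itself. Put $\lambda=\max\{\alpha,\beta\}$.

\begin{thm}\label{window}
Fix $\alpha,\delta_0\in(0,1)$ and $\theta>0$. Let $n$ be large enough in terms of these numbers, and let $a$ be an integer with $|a-\alpha n|\le1$. If a pair noise of strength $\delta\le\delta_0$ has $\E T<\infty$ for all two-camp states with $|\V_1|=a$, then
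\[
\max\{1/2,\,1-\rho-\theta\}<\delta\le\lambda+\theta .
\]
\end{thm}

A noise that violates these bounds will be shown to reach, with positive probability, a situation covered by the following lemma.

\begin{lem}\label{escape}
Let the noise be bounded and neutral, let $s$ be a fixed time, and let $A\in\F_s$ have positive probability. Suppose that a.s.\ on $A$:
\begin{enumerate}
\item[(a)] $T>s$ and $d_\V(s)\ge n^2$;
\item[(b)] from time $s$ on, for as long as the neighbor graph stays disconnected, all its components are complete.
\end{enumerate}
Then $\E T=\infty$.
\end{lem}

\noindent\emph{Proof of Theorem~\ref{window}.}
Place the camps at $0$ and $L$. Call the quiet agents of $\V_1$ the \emph{lower group}, and call $\V_2$ the \emph{upper group}. Both have size proportional to $n$. The $O(1/n)$ terms below come from Lemma~\ref{quiet} and from rounding, and their constants depend only on $\alpha$.

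\medskip
\emph{Step 1: a.s., $\xi_1-\xi_2>1$ implies $\xi_1\le\rho+\theta$.}
Suppose instead that $\xi$ lies with positive probability in
\[
B=\{v\in[-\delta,\delta]^2:\ v_1-v_2>1,\ v_1>\rho+\theta\}.
\]
Note that $v_2<0$ on $B$. Take $L=1+\rho+\theta$, and let $A$ be the event that $\xi(1),\dots,\xi(s)\in B$.

On $A$, agent 1 sees both groups at time 1, while agent 2 sees only the lower one. At time 2 the groups are at $O(1/n)$ and $L+O(1/n)$, and
\[
x_1(2)=\beta L+\xi_1(2)+O(1/n),\qquad x_2(2)=\xi_2(2)+O(1/n).
\]
By \eqref{rho}, $\beta L+\rho+\theta=1+\theta+\beta\theta$. So $L-\rho=1+\theta\le x_1(2)\le L+\delta_0$ for large $n$. The graph at time 2 therefore has two complete components: the lower group with agent 2, and the upper group with agent 1.

Each component contains one targeted agent, and $\delta<1$. Whatever the later noise, both stay complete until they touch, and then the graph is connected. This gives condition (b) of Lemma~\ref{escape}. While the noise stays in $B$, the largest opinion of the lower component does not increase and the smallest opinion of the upper one does not decrease. Moreover the mean of the upper one grows by at least $\rho/n$ per step. So (a) holds for large $s$, and $\E T=\infty$, a contradiction. The same argument applies with agents 1 and 2 exchanged.

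\medskip
\emph{Step 2: the lower bound on $\delta$.}
By Theorem~\ref{time}(i), $P\{|\xi_1-\xi_2|>1\}>0$, so $\delta>1/2$. On this event the larger coordinate is at most $\rho+\theta$ by Step 1. The smaller one is then below $\rho+\theta-1$, so $\delta>1-\rho-\theta$.

\medskip
\emph{Step 3: the upper bound on $\delta$.}
Suppose $\delta>\lambda+\theta$. After relabeling the two agents, one of the following cases occurs.
\begin{itemize}
\item[(F)] $\xi$ lies in $B=\{v:v_1>\lambda+\theta\}$ with positive probability. Since $\lambda>\rho$, Step 1 shows that a.s.\ on this event $\xi_1+\xi_2\ge2\xi_1-1>2\theta$. Put $\omega=2\theta$ and $B_1=B$.
\item[(B)] A.s.\ $\xi_1,\xi_2\le\lambda+\theta$, and $\xi$ lies in $B=\{v:v_1<-\lambda-\theta\}$ with positive probability. On this event $\xi_1+\xi_2<0$. By neutrality there is $\omega>0$ such that $\xi$ lies in $B_1=\{v:v_1+v_2>\omega\}$ with positive probability.
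\end{itemize}
In both cases $\omega<2$. Take $L=1+\omega/n$, and let $A$ be the event that $\xi(1)\in B_1$ and $\xi(2),\dots,\xi(s)\in B$. We work on $A$.

At time 1 the groups have not moved, and both targeted agents see the lower group and lie below $L$. At time 2 the lower group is at $(\xi_1(1)+\xi_2(1))/a>\omega/n$, and the upper group is at or below $L$. Their positions are $O(1/n)$ and $1+O(1/n)$, and they see each other. So at time 3 both are at $\beta+O(1/n)$.

In case (F), agent 1 sees both groups at time 1. Thus
\[
1+\theta-O(1/n)\le x_1(2)\le\beta+\delta_0+O(1/n).
\]
At time 2 it sees the upper group but not the lower one, so $x_1(3)\ge1+\lambda+\theta-O(1/n)$.

In case (B), $\tilde x_1(1)$ is either $O(1/n)$ or $\beta+O(1/n)$. Thus
\[
-\delta_0-O(1/n)\le x_1(2)\le-\theta+O(1/n).
\]
At time 2 agent 1 sees the lower group but not the upper one, so $x_1(3)\le-\lambda-\theta+O(1/n)$.

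Since $\lambda+\alpha\ge1$ and $\lambda+\beta\ge1$, in both cases agent 1 is at distance at least $1+\theta/2$ from the mean quiet opinion at time 3. From then on the two groups see each other and stay within $O(1/n)$ of that mean, which moves by $O(1/n)$ per step. While agent 1 sees no quiet agent, averaging moves it by at most $1/2$, and noise in $B$ moves it away by more than $1/2+\theta$. By induction its distance from the mean quiet opinion grows by at least $\theta/2$ per step until time $s$. So condition (a) of Lemma~\ref{escape} holds for large $s$.

If agent 2 sees both groups or neither at time 3, the groups coincide at time 4. Otherwise agent 2 is within $\delta_0+O(1/n)<1$ of both at time 4, and they coincide at time 5. From time 5 on there are thus at most three distinct opinions. In a disconnected graph each component then carries at most two of them, and so is complete. This is condition (b). Hence $\E T=\infty$, a contradiction. \hfill$\Box$

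\medskip
\noindent\emph{Proof of Theorem~\ref{main}.}
For (i), apply Theorem~\ref{upper} to Example~\ref{ex1} with $\ell=\delta$ and $1-\delta<r<\min\{\delta,\rho\}$.

For (ii), let $(\alpha,\delta)$ be feasible. Apply Theorem~\ref{window} with $\delta_0=\delta$ and $a=\lceil\alpha n\rceil$, and let $\theta\downarrow0$. This gives $\delta>1/2$ and $1-\rho\le\delta\le\lambda$. Since $\beta<1-\rho$, we must have $\lambda=\alpha$.

Finally, $1-\rho-\alpha=(\alpha^2-4\alpha+2)/(2-\alpha)$. On $(0,1)$ this is positive for $\alpha<2-\sqrt2$ and negative for $\alpha>2-\sqrt2$. \hfill$\Box$

\begin{rem}
For two camps, targeting other agents does not lower the threshold. Fix $\delta_0<1$, and suppose that the ratio of the larger camp to the smaller tends to a limit below $\sqrt2$. Both limiting fractions are then below $2-\sqrt2$. For large $n$, every neutral i.i.d.\ noise of strength at most $\delta_0$ on any two agents has $\E T=\infty$ for some $L$. If the agents are in different camps, this is Theorem~\ref{time}(i). Otherwise it follows from Theorem~\ref{window}, after a reflection if necessary.
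\end{rem}

\section{A pulsed strategy for small clusters}\label{sec:pulse}

Theorem~\ref{main} concerns noise that is identically distributed in time and has strength below $1$. If we relax both requirements, no majority is needed. Fix $0<\eta\le1/10$ and put $p=1/(2n)$. At times $t=1,4,7,\dots$, independently, give agents $1,2\in\V_1$ the noise
\begin{equation}\label{pulse}
\xi(t)=\begin{cases}-(\eta,\,1+\eta)&\text{with probability }p,\\[2pt]
\dfrac{p}{1-p}\,(\eta,\,1+\eta)&\text{with probability }1-p.\end{cases}
\end{equation}
At all other times let $\xi(t)=0$. This noise is neutral and has strength $1+\eta$. It is weak on average, since $\E|\xi_i(t)|\le(1+\eta)/n$.

\begin{thm}\label{pulsed}
Under the noise \eqref{pulse}, $\E T\le60\,n^2L$ for every divisive state with $|\V_1|\ge3$.
\end{thm}

\begin{proof}
We show by induction that at each time $3j$ some $\U_g$ has a common opinion $Y_j\le x_g^*$, while the other agents have not moved. Suppose this holds with $g<N_c$, and let $m=|\U_g|\ge3$. Shift time and opinions so that $j=0$ and $Y_0=0$. The next cluster has $b$ agents and lies at some $D>1$.

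After a negative pulse, agent 1 sees all of $\U_g$, while agent 2 sees only agent 1 and itself. At time 2 the quiet agents of $\U_g$, agent 1 and agent 2 are at
\[
-\frac{\eta}{m-1},\qquad-\frac{1+2\eta}{m},\qquad-\frac{1+2\eta}{2},
\]
respectively. These values lie in $[-1,0]$. So $\U_g$ has a common opinion $Y_1\le0$ at time 3, and
\[
mY_1\ge-\eta-\tfrac56(1+2\eta)\ge-(1+2\eta)+\tfrac1{10}.
\]

After a positive pulse both targeted agents lie in $(0,1/n]$, and the mean of $\U_g$ is $\mu=p(1+2\eta)/((1-p)m)\le1/n$. If neither sees $\V_{g+1}$, then $\U_g$ is at $\mu$ at time 2. At time 3 it is still there, or it has merged with $\V_{g+1}$ at a point of $[\mu,D]$.

If one of them sees $\V_{g+1}$, then $D\le1+1/n$. Each member of $\U_{g+1}$ then averages at most $b$ opinions equal to $D$ with at least one opinion in $[0,1/n]$. At time 2 its opinion is therefore at most $1/n+b/(b+1)\le1$. The members of $\U_g$ are at or above $\mu$, and $\V_{g+1}$ is at or above $D-2/3>\mu$. So $\U_{g+1}$ merges at time 3 at a point of $[\mu,1]$.

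This completes the induction, and shows that $Y_1\ge\mu$ after every positive pulse. Hence, until all clusters have merged,
\[
\E[Y_{j+1}-Y_j\mid\F_{3j}]\ge\frac pm\Big(\frac1{10}-(1+2\eta)\Big)+(1-p)\mu=\frac{p}{10m}\ge\frac1{20n^2}.
\]
Up to and including the period in which they do, $Y_j-Y_0\le L$. Optional stopping at bounded times shows that the expected number of periods is at most $20n^2L$. Each period has three steps.
\end{proof}

\section{Conclusions}\label{sec:concl}

Oriented noise is not needed to eliminate disagreement in finite expected time. Neutral noise on two agents can do it within the same order $n^2L/\epsilon$ as the bound of \cite{SCY}. For i.i.d.\ noise of fixed strength below $\epsilon$ in large populations, we located the feasible strengths and found the critical fraction $2-\sqrt2$. We have not settled the boundary curves $\delta=1-\rho$ and $\delta=\alpha$ of the feasible region, or the case of i.i.d.\ noise of strength at least $\epsilon$. It also remains open whether i.i.d.\ noise on three or more agents can lower the critical fraction.

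\appendix

\section{Proof of Lemma~\ref{safe}}

Let $b=|\V_{g+1}|$ and $w=b/(m-2+b)$. Since $m\ge\alpha n>n/2$, we have $b+1\le m$ and $w\le\beta+O(1/n)$. We prove (a) and (b) by induction on $t$, together with
\begin{enumerate}
\item[(c)] if a targeted agent sees $\V_{g+1}$ at time $t$, then $D(t)\le1+r+2\kappa$.
\end{enumerate}
At $t=s$ all three hold, because $-\ell-2\kappa\le u_i(s)\le r+2\kappa$ and $D(s)>1$. In particular $\sigma>s$.

Assume them at a time $t<\sigma$, so that $D(t)>1$. The core sees exactly $\U_g$, and therefore
\[
y(t+1)=y(t)+\frac{u_1(t)+u_2(t)}{m},\qquad|y(t+1)-y(t)|\le\kappa .
\]
Both targeted agents lie below $z(t)\le x_{g+1}^*$, so the agents outside $\U_{g+1}$ do not move. The cluster $\V_{g+1}$ sees at most two other agents, so $z(t)-2/3\le z(t+1)\le z(t)$. This gives (b) at $t+1$.

By Lemma~\ref{quiet}, $|e_i(t)|\le2\kappa$ if agent $i$ does not see $\V_{g+1}$, and $|e_i(t)-wD(t)|\le2\kappa$ if it does. Using (c),
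\[
-\ell-2\kappa\le u_i(t+1)\le r+\beta(1+r)+O(1/n).
\]
With \eqref{margin} this gives (a) at $t+1$.

If no targeted agent sees $\V_{g+1}$ at time $t$, then $u_i(t+1)\le r+2\kappa$ for both agents, which gives (c) at $t+1$. Otherwise it suffices to show that $D(t+1)\le D(t)$. If both agents see $\V_{g+1}$, then $u_1(t),u_2(t)>0$, so $y$ increases while $z$ does not. If only one does, say agent 1, then
\[
D(t)-D(t+1)=\frac{u_1(t)+u_2(t)}{m}+\frac{D(t)-u_1(t)}{b+1}\ge\frac{D(t)+u_2(t)}{m}>0 .
\]
The induction is complete.

Now let $\sigma<\infty$. Then $0<D(\sigma)\le1$, and
\begin{equation}\label{ysigma}
y(\sigma)\le y(\sigma-1)+\kappa<x_{g+1}^*-1+\kappa .
\end{equation}
By (a), (b) and \eqref{ysigma}, all of $\U_{g+1}$ lies at or below $x_{g+1}^*$ at time $\sigma$, so it sees no later cluster. Put $\bar y=y(\sigma)+wD(\sigma)$. At time $\sigma+1$, the core and $\V_{g+1}$ are both within $\kappa$ of $\bar y$. For $i=1,2$, the mean $\tilde x_i(\sigma)$ is within $\kappa$ of $y(\sigma)$ or of $\bar y$. Hence
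\[
-w-\ell-\kappa\le x_i(\sigma+1)-\bar y\le r+\kappa .
\]
By \eqref{margin}, both targeted agents see the core and $\V_{g+1}$ at time $\sigma+1$. By \eqref{margin} and \eqref{ysigma}, all opinions in $\U_{g+1}$ are then at most $\bar y+r+\kappa<x_{g+1}^*$, so again no later cluster is seen.

Thus the core and $\V_{g+1}$ both see exactly $\U_{g+1}$ at time $\sigma+1$. They coincide at time $\sigma+2$, at a point between $\bar y-2\kappa\ge y(\sigma)-2\kappa$ and $x_{g+1}^*$. The targeted agents see the same quiet agents as they do, so by Lemma~\ref{quiet} each $\tilde x_i(\sigma+1)$ is within $2\kappa$ of that point. Stage $g+1$ can therefore start at $\sigma+2$. \hfill$\Box$

\section{Proof of Lemma~\ref{drift}}

Let $s\le t<\sigma$. For $i\in\U_g$, let $\hat x_i$ be the mean opinion of the members of $\U_g$ that $i$ sees at time $t$. We claim that
\begin{equation}\label{defect}
\sum_{i\in\U_g}\hat x_i=\sum_{i\in\U_g}x_i(t)+c_m\psi(u(t)).
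\end{equation}
Both targeted agents see the core. If $|u_1-u_2|\le1$, then $\U_g$ is complete and the claim is clear. Otherwise $\hat x_i-y$ equals $(u_1+u_2)/m$ for each of the $m-2$ core agents, and $u_i/(m-1)$ for $i=1,2$. The total is
\[
\Big(\frac{m-2}{m}+\frac1{m-1}\Big)(u_1+u_2)=(1-c_m)(u_1+u_2),
\]
which proves \eqref{defect}.

For core agents $\tilde x_i(t)=\hat x_i$. For $i=1,2$ we have $\tilde x_i(t)\ge\hat x_i$, because $\V_{g+1}$ lies above all of $\U_g$. Put $J=\sum_{i=1,2}(\tilde x_i(t)-\hat x_i)\ge0$. Lemma~\ref{quiet}, applied within $\U_g$, gives $|e_i(t)|\le2\kappa+J$. By \eqref{defect},
\[
W(t+1)-W(t)=J+\xi_1(t+1)+\xi_2(t+1)+c_m\psi\big(e(t)+\xi(t+1)\big).
\]
Both $J$ and $e(t)$ are $\F_t$-measurable. With $\Gamma(e)=\E\psi(e+\xi)$ we obtain
\[
\E[W(t+1)-W(t)\mid\F_t]=J+c_m\Gamma(e(t)).
\]

Since $P\{|\xi_1-\xi_2|=1\}=0$, dominated convergence shows that $\Gamma$ is continuous at $0$, where it equals $\gamma$. Choose $\zeta>0$ such that $\gamma'\le\Gamma(e)\le\gamma''$ whenever $|e_1|,|e_2|\le2\zeta$. Let $n$ be so large that $2\kappa\le\zeta$ and $c_m(2+\gamma')\le\zeta$.

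If $J\le\zeta$, the drift is at least $c_m\gamma'$ by the choice of $\zeta$. If $J>\zeta$, we use $\Gamma(e(t))\ge-2$, which follows from Lemma~\ref{safe}(a) at time $t+1$. The drift is then at least $\zeta-2c_m\ge c_m\gamma'$. Finally, if no targeted agent sees $\V_{g+1}$, then $J=0$ and the drift is at most $c_m\gamma''$. \hfill$\Box$

\section{Proof of Lemma~\ref{escape}}

Let $\bar x(t)$ be the mean of all opinions. For $S\subseteq\V$ define
\[
f_t(S)=\sum_{i\in S}\big(\bar x(t)-x_i(t)\big)-|S|(n-|S|),\qquad G(t)=\max_Sf_t(S).
\]
Since $f_t(\emptyset)=f_t(\V)=0$, we have $G\ge0$. Taking for $S$ a single lowest agent gives $G(s)\ge d_\V(s)/n-(n-1)\ge1$ on $A$.

Suppose $G(t)>0$, and let $S$ be a maximizer. Then $S$ is neither empty nor all of $\V$. For $i\in S$ and $j\notin S$,
\[
0\ge f_t(S\cup\{j\})+f_t(S\setminus\{i\})-2f_t(S)=x_i(t)-x_j(t)+2 .
\]
So no agent of $S$ sees an agent outside $S$. The graph is disconnected, and $S$ is a union of components.

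Let $\tau=\inf\{t\ge s:G(t)=0\}$. On $A$ the graph is disconnected throughout $[s,\tau)$. Thus $\tau\le T$, and by (b) all components are complete at these times. Averaging in a complete component preserves its sum. For a maximizer $S$ at a time $t\in[s,\tau)$, neutrality therefore gives
\[
\E[G(t+1)\mid\F_t]\ge\E[f_{t+1}(S)\mid\F_t]=f_t(S)=G(t).
\]
So on $A$ the process $G$, started at $s$ and stopped at $\tau$, is a submartingale with bounded increments. If $\E T$ were finite, optional stopping would give $0=\E[G(\tau)I_A]\ge\E[G(s)I_A]\ge P(A)>0$. Hence $\E T=\infty$. \hfill$\Box$

\end{document}
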